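\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\makeatletter
\renewcommand\subsection{\@startsection{subsection}{2}{\z@}%
  {2.5ex plus .5ex}{-.6em}{\normalfont\normalsize\bfseries}}
\makeatother
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}_2}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\vep}{\varepsilon}
\newcommand{\sin@}{}
\newcommand{\IN}{\mathsf{in}}
\newcommand{\YES}{\mathsf{yes}}
\newcommand{\NO}{\mathsf{no}}

\begin{document}

\title{Exponential Complexity of Assignments and Cuts\\ under Generalized Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many evaluations of the operation $\oplus$ are needed to solve the problem
$$\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\CS,$$
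and to decide whether an optimal solution survives a change of one cost. Here $\CS$ is a
collection of subsets of a finite set, $\oplus$ is associative, commutative and nondecreasing,
and all other computation is free. If $\oplus$ is a continuous generalized addition, or is
strictly increasing, then polynomially many evaluations suffice for every $\CS$. Without these
two properties, the $n\times n$ assignment problem needs $2^{\Omega(n/\log^{11}n)}$
evaluations, so dynamic programming over subsets is optimal up to a polylogarithmic factor in
the exponent. The minimum $s$--$t$ cut problem with $N$ arcs needs $2^{\Omega(N)}$ evaluations.
The lower bounds hold for randomized algorithms and for operations arbitrarily close to ordinary
addition. In particular, the divisibility axiom of the algebraic assignment problem cannot be
omitted. The main tool is a graph of nearly linear size with a linear code on its vertices, in
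which every nonzero codeword induces a connected subgraph with exactly one cycle, and the symbols
on that cycle determine any codeword.

\medskip\noindent
\emph{MSC:} Primary 90C27; secondary 90C31, 90C60, 68Q17.
\end{abstract}

\section{Introduction.}

This paper is concerned with the complexity of the discrete optimization problem
\begin{equation}\label{e:P}
F_C(S)=\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\CS,
\end{equation}
where $\CS$ is a collection of subsets (trajectories) of a set $X$ with $|X|=N$, $C$ is a
nonnegative cost function on $X$, and $\oplus$ is an associative, commutative and nondecreasing
operation. Sums, $p$-norms, products and bottleneck objectives all have this form.

Two lines of work treat such objectives in a unified way. Burkard, Hahn and Zimmermann
\cite{BHZ} solved the assignment problem in polynomial time over totally ordered commutative
semigroups that satisfy a divisibility axiom, and this method developed into a general theory
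\cite{BZ,Zim}. Chistyakov and Pardalos \cite{CP} extended the tolerance approach to sensitivity
analysis (cf.\ \cite{Lib}) to continuous operations, which they call {\sf A}-operations. They
left aside the computational complexity, as well as most nonstrict operations. Both theories
begin by constructing a subtraction, from divisibility in the first case and from continuity in
the second. Yet problem \eqref{e:P} and the stability of its solutions make sense without any
subtraction, and spanning trees and shortest paths are found without one. Is subtraction
a convenience of the known methods, or is some such structure necessary?

We answer this question in a model that favours the algorithm. It knows $\CS$ and $C$, may
compute and branch without restriction, and pays only for evaluating $u\oplus v$ at
points of its choice. We prove the following.
\begin{itemize}
\item If $\oplus$ is an {\sf A}-operation, strict or not, or is any strict operation, then
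$O(N^4\log N)$ evaluations suffice for \emph{every} collection $\CS$, including that of the
traveling salesman problem (Theorem~\ref{t:upper}). The stability of an optimal solution under
changes of single costs can also be settled with polynomially many evaluations.
\item If continuity is dropped and all the other axioms of \cite{CP} are kept, then the
$n\times n$ assignment problem needs $2^{\Omega(n/\log^{11}n)}$ evaluations, while $n2^n$ always
suffice. The same lower bound holds for deciding whether a given optimal assignment survives a
given increase of one cost (Theorem~\ref{t:assign}).
\item For the same operations, the minimum $s$--$t$ cut problem with $N$ arcs needs
$2^{\Omega(N)}$ evaluations, so exhaustive search is optimal up to a constant in the exponent
(Theorem~\ref{t:cut}).
\end{itemize}
The lower bounds are our main results. They remain true under the promise
$|u\oplus v-(u+v)|\le\vep$, for any $\vep>0$. They show that no algorithm for assignments or
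cuts can be proved correct and polynomial from associativity, commutativity and monotonicity
alone, however it combines greedy choices, dynamic programming, local search and branch and bound.

Earlier lower bounds restrict the algorithm or enlarge the class of objectives. Jerrum and Snir
\cite{JS} proved that $(\min,+)$ circuits for the assignment problem have exponential size. Such
circuits cannot branch on comparisons, and they are exponentially large even for spanning trees
\cite{JuS}, which need no evaluations at all in our model. The path comparison model of Karger,
Koller and Phillips \cite{KKP} allows branching, but concerns polynomial bounds for shortest
paths. The exponential bound for matching in \cite{BDI} limits how the input may be read. Oracle
lower bounds for submodular objectives \cite{GKTW,JB} hide a random optimal solution, as we do,
but there spanning trees are hard as well. We know of no earlier superpolynomial lower bound for
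assignments or cuts over totally ordered commutative semigroups that allows free comparisons.
Our upper bound adapts the inference method of Kane, Lovett, Moran and Zhang \cite{KLMZ}, which
Cohen-Addad et al.\ \cite{CA} applied to linear objectives; what we add is the treatment of
nonstrict operations.

The obstacle to hiding a solution is monotonicity. If one partial solution is no more expensive
than another, it stays so in every context, and a single comparison may therefore exclude a
large share of the candidates. We need exponentially many trajectories such that every exchange
between two of them involves enough elements to identify both. For cuts, exchanges follow
connected components, and error-correcting codes supply such a family. For assignments they
follow alternating cycles, and \emph{every} cycle in \emph{every} pairwise difference must
identify the two assignments. Most of the paper's work goes into achieving this with nearly
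linear size.

Section~\ref{s:model} fixes the operations and the model, and Section~\ref{s:upper} proves the
upper bound. In Section~\ref{s:rigid} we build discontinuous operations from rigid families of
trajectories. Section~\ref{s:cut} constructs a rigid family of cuts. Section~\ref{s:cycle}
contains the main combinatorial construction, which is applied to assignments in
Section~\ref{s:assign}.

\section{Operations and the number of evaluations.}\label{s:model}

As in \cite{CP}, $\Rb^+$ stands for either $[0,\infty)$ or $(0,\infty)$. Logarithms are to base $2$.

\subsection{Definition.}
A binary operation $\oplus$ on $\Rb^+$ is an \emph{{\sf M}-operation} if
\begin{itemize}
\item[(M.1)] it is associative and commutative;
\item[(M.2)] $u\le u'$ implies $u\oplus v\le u'\oplus v$;
\item[(M.3)] it has a neutral element, which is $0$ in the case $\Rb^+=[0,\infty)$.
\end{itemize}
It is \emph{strict} if $u<u'$ implies $u\oplus v<u'\oplus v$. We write $\CM$ for the class of
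{\sf M}-operations on $[0,\infty)$, $\CM_{\rm c}$ for its continuous members, and $\CM(\vep)$ for
its members with $|u\oplus v-(u+v)|\le\vep$ for all $u,v$. The class of strict
{\sf M}-operations on $\Rb^+$ is denoted by $\CM_{\rm s}$.

The class $\CM_{\rm c}$ consists precisely of the {\sf A}-operations of addition of \cite{CP}.
The {\sf A}-operations of multiplication lie in $\CM_{\rm s}$. Indeed, for them each map
$u\mapsto u\oplus v$ is continuous and tends to $0$ and $\infty$ at the ends of $(0,\infty)$, so
every $v$ has an inverse.

We use the notation $F_C(P)$ for all $P\subset X$, with $F_C(\varnothing)$ the neutral element.
For a numerical function $w$ on $X$ we put $w(P)=\sum_{y\in P}w(y)$.

\subsection{Algorithms.}
An algorithm is given $X$, $\CS$ and $C$, and knows a class $\CK$ containing $\oplus$. An
\emph{evaluation} is a choice of two numbers $u,v\in\Rb^+$, answered by $u\oplus v$. The choices
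and the output may be arbitrary Borel functions of the earlier answers and of random bits. Let
$Q(\CS,\CK)$ be the least $q$ such that some algorithm with at most $q$ evaluations returns an
optimal solution of \eqref{e:P} with probability at least $2/3$, for every $C$ and every
$\oplus\in\CK$.

\subsection{Examples.}\label{ss:ex}
(a) If $\CS$ consists of the bases of a matroid, then $Q(\CS,\CM)=0$. The sorted costs of the
greedy basis are termwise at most those of any other basis.

(b) For the $s$--$t$ paths of a digraph, Dijkstra's algorithm is valid for all $\oplus\in\CM$
and makes at most $N$ evaluations.

(c) Let $\CS_n$ be the collection of \emph{assignments}, that is, of the sets
$\{(i,\pi(i)):1\le i\le n\}$ with $\pi$ a permutation of $\{1,\dots,n\}$. For a set $J$ of
columns, let $h(J)$ be the least cost of assigning the first $|J|$ rows to $J$. By (M.1) and
(M.2), $h(J)=\min_{j\in J}\bigl(h(J\setminus\{j\})\oplus C(|J|,j)\bigr)$. Hence
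$Q(\CS_n,\CM)\le n2^n$.

(d) The \emph{cuts} of a digraph with distinguished vertices $s,t$ are the sets of arcs leaving a
vertex set that contains $s$ but not $t$. Here, as for any $\CS$, we have $Q(\CS,\CM)\le N2^N$.

\section{Continuous and strict operations.}\label{s:upper}

Throughout this section $\CK$ is $\CM_{\rm c}$ or $\CM_{\rm s}$, and $N\ge2$.

\subsection{Theorem.}\label{t:upper}
\emph{For every nonempty $\CS\subset2^X$ we have $Q(\CS,\CK)=O(N^4\log N)$.}

\medskip
The proof needs a classical description of $\CM_{\rm c}$ and one lemma.

\subsection{Structure of continuous operations.}\label{ss:ord}
Let $\oplus\in\CM_{\rm c}$. Since $u\oplus v\ge\max\{u,v\}$, the operation extends continuously
to $[0,\infty]$, where it is a continuous triangular conorm up to a change of scale. The ordinal
sum theorem (\cite{MS,Ling}; see \cite[Chapter~5]{KMP}) gives pairwise disjoint open intervals
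$(\alpha,\beta)$, each with a continuous strictly increasing function
$g:[\alpha,\beta]\to[0,\infty]$ with $g(\alpha)=0$, such that
$$u\oplus v=g^{-1}\bigl(\min\{g(u)+g(v),g(\beta)\}\bigr)\quad\text{for }u,v\in(\alpha,\beta),$$
and $u\oplus v=\max\{u,v\}$ unless $u$ and $v$ lie in the same interval. Fix one interval, and
extend $g$ by $0$ to the left of $\alpha$ and by $g(\beta)$ to the right of $\beta$. Then
$g(u\oplus v)=\min\{g(u)+g(v),g(\beta)\}$ for all $u,v\ge0$. With $\omega=g\circ C$, this gives
\begin{equation}\label{e:gen}
g(F_C(P))=\min\{\omega(P),g(\beta)\}\qquad\text{for all }P\subset X.
\end{equation}

\subsection{Domination.}
Fix a linear order on $X$. To \emph{inspect} a trajectory is to compute $F_C$ on all its initial
segments, which takes at most $N$ evaluations. A list of trajectories \emph{dominates} $S$ if
$$F'_C(S)\ge\min\{F_C(T):T\text{ is in the list}\}$$
for every $\oplus'\in\CK$ whose objective $F'_C$ agrees with $F_C$ on the initial segments of the
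listed trajectories. Once the list has been inspected, this can be decided without further
evaluations. Domination is preserved when the list is enlarged.

\subsection{Lemma.}\label{l:dom}
\emph{There is $m=O(N^2\log N)$ such that every list of $m$ trajectories has an entry that is
dominated by the other entries.}

\begin{proof}
Choose $r=O(N\log N)$ with $2^r>(2r+1)^N$, and put $m=N(r+1)+1$. We first recall the pigeonhole
argument of \cite{KLMZ}. Given $P_0,\dots,P_r\subset X$ with characteristic vectors $\chi_i$,
put $d_i=\chi_i-\chi_{i-1}$. Two of the $2^r$ subset sums of $d_1,\dots,d_r$ coincide, so some
$d_j$ is a combination of $d_1,\dots,d_{j-1}$ with coefficients $0,\pm1$. Hence
\begin{equation}\label{e:cone}
\chi_j-\chi_0=\sum_{1\le i<j}a_i(\chi_i-\chi_{i-1})\quad\text{for some }j\ge1
\text{ and }a_i\in\{0,1,2\}.
\end{equation}

1. Let $\CK=\CM_{\rm s}$. Take $r+1$ entries $P_0,\dots,P_r$, sorted so that $F_C(P_i)$ is
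nondecreasing, and take $j$ from \eqref{e:cone}. Let $\oplus'\in\CK$ agree with $\oplus$ on the
entries other than $P_j$. Let $u$ be the $\oplus'$-sum of $a_i$ copies of $F_C(P_{i-1})$ over
$1\le i<j$, and define $v$ likewise with $F_C(P_i)$. Then $u\le v$, and \eqref{e:cone} gives
$$F'_C(P_j)\oplus'u=F_C(P_0)\oplus'v\ge F_C(P_0)\oplus'u.$$
By strictness, $F'_C(P_j)\ge F_C(P_0)$.

2. Let $\CK=\CM_{\rm c}$. Set aside an entry of least value $\theta$. If $\theta=0$, it dominates
every other entry. Otherwise each other entry has an initial segment $P\cup\{x\}$, with last
element $x$, such that $F_C(P)<\theta\le F_C(P)\oplus C(x)$. Some $r+1$ entries $S_0,\dots,S_r$
have the same $x$. If $C(x)\ge\theta$, each of them is dominated. So let $C(x)<\theta$. Number
these entries so that their sets $P_0,\dots,P_r$ have nondecreasing values, and take $j$ from
\eqref{e:cone}.

Let $\oplus'\in\CK$ agree with $\oplus$ on the entries other than $S_j$. For $i<j$ we have
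$$F_C(P_i)\oplus'C(x)\ge\theta>\max\{F_C(P_i),C(x)\}.$$
So all these $F_C(P_i)$ lie in the interval $(\alpha,\beta)$ of $\oplus'$ that contains $C(x)$.
By \eqref{e:gen} for $\oplus'$, the numbers $\omega(P_i)=g(F_C(P_i))$, $i<j$, are finite and
nondecreasing. Now \eqref{e:cone} gives $\omega(P_j)\ge\omega(P_0)$, and \eqref{e:gen} gives
$F'_C(P_j)\ge F_C(P_0)$. Therefore $F'_C(S_j)\ge F_C(P_0)\oplus'C(x)\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We use the sieve of \cite{KLMZ,CA}. Keep a pool, initially $\CS$. In each round, draw $2m$ members
of the pool independently and uniformly, inspect them, and delete from the pool everything they
dominate. Among any $2m+1$ draws, fewer than $m$ fail to be dominated by the other $2m$, by
Lemma~\ref{l:dom}. By symmetry, a further draw would be dominated with probability at least
$1/2$. So the pool is nonempty after $t$ rounds with probability at most $2^{N-t}$. When it is
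empty, the best inspected trajectory is optimal. Running $N+2$ rounds takes $O(mN^2)$
evaluations.
\end{proof}

\subsection{Corollary.}
\emph{With an expected number $O(N^5\log N)$ of evaluations one can find an optimal solution
$S^*$ and data with the following property. For any $x\in X$ and $\gamma\in\Rb^+$, two further
evaluations decide whether $S^*$ remains optimal when $C(x)$ is replaced by $\gamma$.}

\begin{proof}
Run the sieve until the pool is empty for $\CS$, and, for each $x$, for the collections
$\{S\in\CS:x\notin S\}$ and $\{S\setminus\{x\}:x\in S\in\CS\}$. Let $a_x$ and $b_x$ be the minima
over these two collections. Compute also $F_C(S^*\setminus\{x\})$. The perturbed optimal value is
$\min\{a_x,\gamma\oplus b_x\}$, where the term of an empty collection is omitted. The perturbed
value of $S^*$ is $\gamma\oplus F_C(S^*\setminus\{x\})$ if $x\in S^*$, and $F_C(S^*)$ otherwise.
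\end{proof}

These bounds count evaluations only. They say nothing about running time.

\section{Rigid families of trajectories.}\label{s:rigid}

\subsection{Definition.}
A family $\CR\subset\CS$ is \emph{rigid} if there are positive integers $w(y)$, $y\in X$, and
$W$ such that
\begin{itemize}
\item[(R.1)] $w(S)\ge W$ for all $S\in\CS$, with equality for $S\in\CR$;
\item[(R.2)] if $P\ne P'$ are subsets of members of $\CR$ and $w(P)=w(P')$, then each of $P,P'$
lies in only one member of $\CR$, and these two members are different;
\item[(R.3)] no element of $X$ belongs to exactly one member of $\CR$.
\end{itemize}

\subsection{Theorem.}\label{t:rigid}
\emph{Let $\CR\subset\CS$ be rigid and $\vep>0$.}
\begin{itemize}
\item[(a)] \emph{$Q(\CS,\CM(\vep))\ge\frac23|\CR|-1$.}
\item[(b)] \emph{Suppose that some $S^*\in\CS$ with $w(S^*)=W$ contains an element $x$ that lies in
no member of $\CR$. Then there are costs $C$ and a number $\gamma>C(x)$ with the following
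property. Given $\oplus\in\CM(\vep)$ for which $S^*$ is optimal, deciding with probability at
least $2/3$ whether $S^*$ stays optimal when $C(x)$ is raised to $\gamma$ takes at least
$|\CR|/3$ evaluations in the worst case.}
\end{itemize}

\subsection{The hard operations.}
Let $\Delta_0$ consist of the nonempty sets contained in at least two members of $\CR$. For
$R\in\CR$, let $\Delta_R$ consist of $\Delta_0$ and all nonempty subsets of $R$. Let $\Delta$ be
any one of these collections. It is closed under taking nonempty subsets, and $w$ is injective on
it by (R.2).

Fix $\tau\in(0,1/2)$. For a positive integer $m$ put
$$\theta_m=m-\tfrac14\ \text{ if $m=w(P)$ for some $P\in\Delta_0$},\qquad
\theta_m=m-\tau\ \text{ otherwise}.$$
Let $u>0$ and $m=\lceil u\rceil$. We call $u$ \emph{low} if $u<\theta_m$, \emph{special of type}
$P$ if $u=\theta_m$ and $m=w(P)$ with $P\in\Delta$, and \emph{high} otherwise. Define
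$\oplus=\oplus_{\Delta,\tau}$ by making $0$ neutral and setting, for $u,v>0$ and
$m=\lceil u\rceil+\lceil v\rceil$,
\begin{equation}\label{e:op}
u\oplus v=\begin{cases}
m-\frac12&\text{if $u$ or $v$ is low},\\
\theta_m&\text{if $u,v$ are special of disjoint types $P,P'$, and $P\cup P'\in\Delta$},\\
m&\text{otherwise}.
\end{cases}
\end{equation}

\subsection{Lemma.}\label{l:op}
\emph{The operation $\oplus_{\Delta,\tau}$ belongs to $\CM(2)$.}

\begin{proof}
Commutativity, (M.3) and the estimate $|u\oplus v-(u+v)|\le2$ are clear. In the three cases of
\eqref{e:op} the result has ceiling $m$ and is, respectively, low, special of type $P\cup P'$,
and high. Hence a sum of three positive numbers, in either bracketing, has the sum of their
ceilings as its ceiling. It is low exactly when one of the terms is low. It is special exactly
when all three terms are special, with pairwise disjoint types whose union lies in $\Delta$;
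here we use that $\Delta$ is closed under subsets. These data determine the sum, which proves
associativity.

Let $0\le u<u'$ and $v>0$. If $\lceil u\rceil<\lceil u'\rceil$, then
$u\oplus v\le\lceil u\rceil+\lceil v\rceil<u'\oplus v$. Otherwise $u$ and $u'$ lie in the same
interval $(l-1,l]$. From left to right this interval consists of low numbers, at most one special
number, and high numbers. In this order \eqref{e:op} is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rigid}]
Multiplying all numbers by $\vep/2$ reduces the theorem to the case $\vep=2$. Put
$C(y)=w(y)-\frac14$ if $\{y\}\in\Delta_0$, and $C(y)=w(y)$ otherwise. In the first case $C(y)$ is
special of type $\{y\}$. In the second case it is high, and by (R.3) $y$ lies in no member of
$\CR$. Hence for every $S\in\CS$,
\begin{equation}\label{e:val}
F_C(S)=\theta_{w(S)}\ \text{ if }S\in\Delta,\qquad F_C(S)=w(S)\ \text{ otherwise}.
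\end{equation}
For $\Delta=\Delta_R$, (R.1) and the injectivity of $w$ show that $R$ is the unique optimal
solution, with value $\theta_W<W$. For $\Delta=\Delta_0$ the optimal value is $W$, since no set
of weight $W$ lies in two members of $\CR$.

Consider an algorithm with at most $q$ evaluations, and fix its random bits. We may assume that it
never uses the argument $0$. Run it on $\oplus_{\Delta_0,\tau}$. All answers are multiples of
$\frac14$, so, as $\tau$ varies, only countably many arguments can occur. Thus for almost every
$\tau$ no argument in the run has the form $m-\tau$ with $m$ an integer.

Fix such a $\tau$ and let $R\in\CR$. If $P\in\Delta_R\setminus\Delta_0$, then
$\theta_{w(P)}=w(P)-\tau$ by the injectivity of $w$ on $\Delta_R$. So every argument in the run
has the same status and type for $\Delta_R$ as for $\Delta_0$. An answer can then change only if
the arguments are special, of types $P,P'$ with $P\cup P'\in\Delta_R\setminus\Delta_0$. For a
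given evaluation this happens for at most one $R$. Consequently, for all but at most $q$ members
$R$, the runs on $\oplus_{\Delta_R,\tau}$ and $\oplus_{\Delta_0,\tau}$ coincide.

(a) The output of the common run is optimal for at most one $R$. Averaging over uniformly chosen
$R$ and $\tau$ and over the random bits, we find that the probability of success is at most
$(q+1)/|\CR|$.

(b) Change $C(x)$ to the low number $w(x)-\frac12$, and let $\gamma=w(x)$. Now $S^*$ has value
$W-\frac12$ and is optimal for all our operations. Raising $C(x)$ to $\gamma$ restores
\eqref{e:val} and gives $S^*$ the value $W$. So $S^*$ stays optimal for $\Delta_0$, but for no
$\Delta_R$. The average probabilities of the answer ``stays optimal'' in the two cases differ by
at most $q/|\CR|$, and they must differ by at least $1/3$.
\end{proof}

\subsection{Remark.}
The random parameter $\tau$ is needed only because arbitrary real arguments are allowed. If an
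algorithm applies $\oplus$ only to costs and to earlier results, take $\tau=1/8$. The same proof
then works over the discrete ordered monoids formed by the nonnegative multiples of $1/8$.

\section{Minimum cuts.}\label{s:cut}

\subsection{Theorem.}\label{t:cut}
\emph{There is $c>0$ such that for every sufficiently large $N$ some digraph with at most $N$
arcs has the following property: its collection $\CS$ of $s$--$t$ cuts satisfies
$Q(\CS,\CM(\vep))\ge2^{cN}$ for all $\vep>0$.}

\medskip
The next two notions will also be used for assignments. From now on $k\ge3$, and a \emph{form}
is a linear form over $\Fb$.

\subsection{Intersecting lists.}\label{ss:int}
A list of forms $E_1,\dots,E_m$ on $\Fb^k$ is \emph{intersecting} if for all nonzero $z,z'$ there
is $j$ with $E_j(z)=E_j(z')=1$. This is the notion of an intersecting code \cite{CL}. Equivalently,
for every $z\ne0$ the forms with $E_j(z)=1$ span the space of all forms.

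A list of $5k$ random forms is intersecting with positive probability, since
$4^k(3/4)^{5k}<1$. Appending the coordinates, we obtain an intersecting list of length $6k$ with
$E_{5k+j}(z)=z_j$ for $1\le j\le k$. We call such a list \emph{standard}.

\subsection{Labelled graphs and their doubles.}\label{ss:double}
A \emph{labelled graph} is a multigraph $G$ without loops or isolated vertices, with a form
$\lambda_v$ on $\Fb^k$ at each vertex $v$. Let $G_z$ be the subgraph induced by the vertices with
$\lambda_v(z)=1$. A set of vertices is \emph{determining} if its forms span the space of all forms.

The \emph{double} $\Gamma$ of $G$ has the vertices $(v,a)$ with $a\in\Fb$. For each edge $uv$ of
$G$ it has the four edges $(u,a)(v,b)$. All its degrees are at least $2$. For $\xi\in\Fb^k$ put
$$U_\xi=\{(v,a):\lambda_v(\xi)+a=1\}.$$
For $\xi\ne\eta$, the projection $(v,a)\mapsto v$ maps the induced subgraph
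$\Gamma[U_\xi\setminus U_\eta]$ isomorphically onto $G_{\xi+\eta}$. Moreover, if $Y$ projects onto
a determining set, then $U_\xi\cap Y$ determines $\xi$.

A \emph{dart} of $\Gamma$ is a pair $(\rho,e)$, where $e$ is an edge with end $\rho$. We say that
the dart is \emph{at} $\rho$. An edge is \emph{inside} $U$ if both its ends lie in $U$.

\subsection{Lemma.}\label{l:conn}
\emph{There is a labelled graph with $O(k)$ edges such that, for every $z\ne0$, the graph $G_z$ is
connected and its vertex set is determining.}

\begin{proof}
By Spielman's theorem \cite{Spi}, there are a constant $\delta>0$ and a circuit of $O(k)$
two-input additions modulo $2$ such that every nonzero $z\in\Fb^k$ makes at least a fraction
$\delta$ of the outputs equal to $1$. Fix $d$ with $(1-\delta)^d\le1/4$. Pick $d$ outputs
independently at random, and let $E$ be the sum of a random subset of the picks. Given
$z,z'\ne0$, with probability at least $1/2$ some pick equals $1$ at $z$ and some pick equals $1$
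at $z'$. In that event $E(z)=E(z')=1$ with probability at least $1/4$. Since
$4^k(7/8)^{11k}<1$, some list of $11k$ such sums is intersecting. Thus a circuit of size $O(k)$
computes an intersecting list. We may assume that each gate has two distinct inputs.

Let the vertices of $G$ be the inputs and gates of this circuit, labelled by the forms they
compute. For each gate put a triangle on the gate and its two inputs. The vertex set of $G_z$ is
determining by~\ref{ss:int}. In particular $G$ has no isolated vertex, since such a vertex would
be all of $G_z$ for a unit vector $z$. Each triangle has either no vertex or two adjacent vertices
in $G_z$. So the characteristic vector of a component of $G_z$ satisfies all gate equations, and
it is the vector of values of the circuit at some $z'\ne0$. Two different components would
contradict the intersecting property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cut}]
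Let $\Gamma$ be the double of the graph from Lemma~\ref{l:conn}. The vertices of the digraph are
$s$, $t$, and the vertices and edges of $\Gamma$. Its arcs are those of the paths
$s\to\rho\to e\to t$, one path for each dart $(\rho,e)$. There are $O(k)$ arcs. Assign distinct
powers of $2$ to the darts, and let $W$ be their sum. Let the weight $w$ of an arc be the sum of
the powers of the paths through it. Every cut meets every path, so its weight is at least $W$.

Let $S_\xi$ be the cut whose source side consists of $s$, the set $U_\xi$, and the edges inside
$U_\xi$. It contains exactly one arc of the path of $(\rho,e)$, namely
$$s\to\rho\ \text{ if }\rho\notin U_\xi,\qquad e\to t\ \text{ if $e$ is inside }U_\xi,\qquad
\rho\to e\ \text{ otherwise}.$$
This arc shows whether $\rho\in U_\xi$, so the $2^k$ cuts $S_\xi$ are distinct. We claim that they
form a rigid family. Condition (R.1) is clear. Whether an arc lies in $S_\xi$ depends on the
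values of at most two forms at $\xi$, which gives (R.3).

For $P\subset S_\xi$, the weight $w(P)$ is the binary code of the set $B$ of darts whose paths
meet $P$, and $P$ is determined by $B$ and $\xi$. Suppose that $P\subset S_\xi$ and
$P'\subset S_\eta$ are different and have the same set $B$. Then $\xi\ne\eta$, and the path of
some $(\rho,e)\in B$ is cut at different arcs by $S_\xi$ and $S_\eta$. Either
$\rho\in U_\xi\triangle U_\eta$, or $\rho\in U_\xi\cap U_\eta$ and $e$ is inside exactly one of
the two sets. In the second case the arc $e\to t$ lies in $P$ or $P'$, so the other dart of $e$ is
in $B$ too. In both cases $B$ has a dart at a vertex of $U_\xi\triangle U_\eta$. By symmetry,
assume that this vertex lies in $Z=U_\xi\setminus U_\eta$.

If $B$ has a dart at $\rho\in Z$, then $P'$ contains the arc $s\to\rho$, so $B$ has all darts at
$\rho$. If $B$ has one dart of an edge $e$ inside $Z$, then $P$ contains the arc $e\to t$, so $B$
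has both darts of $e$. As $\Gamma[Z]$ is connected, $B$ contains all darts at vertices of $Z$.
Hence $P$ determines $U_\xi\cap Z$, and therefore $\xi$. Likewise $P'$ determines $\eta$. This
proves (R.2). It remains to apply Theorem~\ref{t:rigid}(a) with $k$ proportional to $N$.
\end{proof}

\section{Graphs with one determining cycle.}\label{s:cycle}

For assignments we need much more than connectedness.

\subsection{Theorem.}\label{t:cycle}
\emph{There is a labelled graph $G$ with $O(k\log^{11}k)$ edges such that, for every
$z\in\Fb^k\setminus\{0\}$, the graph $G_z$ is connected and has exactly one cycle, and the vertex
set of this cycle is determining.}

\medskip
We shall obtain $G_z$ from the transition graph of a program that reads $z$. The program is
restricted to states whose forms equal $1$ at $z$, so it must at all times hold a witness that
$z\ne0$. The task is to pass from an arbitrary witness to a canonical one with few states.

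\subsection{Programs.}
A \emph{program} is a finite digraph without loops, with parallel arcs allowed. Its vertices are
called \emph{states}, and its \emph{size} is their number. Each state $v$ carries a form
$\lambda_v$, its \emph{witness}, and each arc carries a form, its \emph{label}. We require:
\begin{itemize}
\item[(P.1)] a state $v$ is either \emph{terminal}, with no outgoing arcs, or has two outgoing
arcs whose labels add up to $\lambda_v$;
\item[(P.2)] an arc with tail $v$ and label $\mu$ has a head whose witness is $\lambda_v$ or $\mu$;
\item[(P.3)] every nonzero label is the witness of some state.
\end{itemize}
Given $z$, a state is \emph{alive} if its witness equals $1$ at $z$. An arc is \emph{active} if
its tail is alive and its label equals $1$ at $z$. An alive nonterminal state has exactly one
active arc, and the head of this arc is alive. Following active arcs defines the \emph{run} from
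an alive state. A program \emph{halts} if, for every $z$, the run from every alive state reaches a
terminal state.

If $\lambda_v=\lambda_{v'}$, the phrase ``$v$ \emph{goes to} $v'$\,'' means that both arcs of $v$
lead to $v'$, with labels $\lambda_v$ and $0$. Conditions (P.1)--(P.3) are preserved when forms
are substituted for the variables.

The next lemma adapts the traversal of configuration trees used by Sipser \cite{Sip} and by Lange,
McKenzie and Tapp \cite{LMT}. The point is that the traversal can be made by alive states.

\subsection{Lemma.}\label{l:tour}
\emph{For every halting program $B$ of size $s$ there is a halting program $D$ of size at most
$4s$, called its tour, with the following properties. For each state $v$ of $B$ it has states
$v^+$ and $v^-$ with witness $\lambda_v$, and $v^+$ goes to another state. Its terminal states are
the $t^-$ with $t$ terminal in $B$. For every $z$ and every alive terminal $t$, the run from $t^+$
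ends at $t^-$, and it passes through $v^+$ for each alive $v$ whose run in $B$ ends at $t$.}

\begin{proof}
Let $e_1,\dots,e_d$ be the arcs entering a state $v$ of $B$. Create states
$v^+,(v,1),\dots,(v,d+1)$ with witness $\lambda_v$. Put $v^-=(v,d+1)$, and let $v^+$ go to
$(v,1)$.

Suppose that $e_i$ has tail $u$ and label $\mu$. Put $\nu=\mu$ if $\lambda_v=\lambda_u$. Otherwise
$\lambda_v=\mu$ by (P.2), and we put $\nu=\lambda_u$. In both cases, when $v$ is alive, $e_i$ is
active if and only if $\nu(z)=1$. Add the three arcs
$$(v,i)\xrightarrow{\ \nu\ }u^+,\qquad(v,i)\xrightarrow{\ \lambda_v+\nu\ }(v,i+1),\qquad
u^-\xrightarrow{\ \mu\ }(v,i+1).$$
Conditions (P.1) and (P.2) hold by inspection. The labels just used belong to
$\{\lambda_u,\mu,\lambda_u+\mu\}$, that is, they are the witness of $u$ and the labels of its two
arcs. So (P.3) is inherited from $B$. Since $B$ has at most $2s$ arcs, $D$ has at most $4s$ states.

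For a given $z$, the active arcs of $B$ form a forest on the alive states, rooted at the alive
terminals. The run from $t^+$ is the depth-first traversal of the tree rooted at $t$. It visits
$v^+$ and all $(v,i)$ for every $v$ in this tree, and ends at $t^-$. Every alive state of $D$ lies
on one of these runs, so $D$ halts.
\end{proof}

\subsection{Selectors.}
A \emph{selector of order} $m$ is a halting program in the variables $z_1,\dots,z_m$ that has
distinct states $\IN_i,\YES_i,\NO_i$ with witness $z_i$, $1\le i\le m$, and satisfies the
following two conditions.
\begin{itemize}
\item[(S.1)] Its terminal states are exactly the $\YES_i$ and the $\NO_i$.
\item[(S.2)] If $z_i=1$, the run from $\IN_i$ ends at $\YES_i$ when $z_j=0$ for all $j>i$.
Otherwise it ends at some $\NO_j$ with $j>i$.
\end{itemize}
Let $L(m)$ be the least size of such a selector. It is nondecreasing in $m$: substitute $0$ for
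the last variable, and let its two terminal states go to its entry state.

If we let each $\NO_j$ go to $\IN_j$, a selector becomes a \emph{finder}. This is a halting
program in which the run from any alive $\IN_i$ ends at $\YES_t$, where $t$ is the largest index
with $z_t=1$.

\subsection{Lemma.}\label{l:sel}
\emph{We have $L(m)=O(m\log^{11}m)$ for $m\ge2$.}

\begin{proof}
1. We first show that $L(m)=O(m^2)$. Take states $(i,j)$ with witness $z_i$ for
$1\le i<j\le m+1$, and put $\IN_i=(i,i+1)$. For $j\le m$, the state $(i,j)$ has an arc labelled
$z_j$ to $\NO_j$ and an arc labelled $z_i+z_j$ to $(i,j+1)$. The state $(i,m+1)$ goes to $\YES_i$.
To meet (P.3), add for each $i<j\le m$ a state with witness $z_i+z_j$, with an arc labelled $z_i$
to $\NO_i$ and an arc labelled $z_j$ to $\NO_j$.

2. Next we prove that
\begin{equation}\label{e:rec}
L(pq)\le7p\,L(6q)+6q\,L(p).
\end{equation}
Arrange the variables $z_{ij}$ in $p$ rows and $q$ columns, ordered lexicographically. Take a
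standard intersecting list $E_1,\dots,E_{6q}$ on $\Fb^q$. Put $h_{il}=E_l(z_{i1},\dots,z_{iq})$
and $j^*=5q+j$, so that $h_{ij^*}=z_{ij}$. If $z_{ij}$ is the last $1$ in row $i$, then $j^*$ is
the largest index $l$ with $h_{il}=1$. Take disjoint copies of the following programs, built from
smallest selectors:
\begin{itemize}
\item for each row $i$, a selector $A_i$ on $z_{i1},\dots,z_{iq}$, a finder $B_i$ on
$h_{i1},\dots,h_{i,6q}$, and the tour $D_i$ of this finder;
\item for each $l\le6q$, a selector $K_l$ on $h_{1l},\dots,h_{pl}$.
\end{itemize}
Add new terminal states $\YES_{ij}$ and $\NO_{ij}$ with witness $z_{ij}$, and let $\IN_{ij}$ be
the state $\IN_j$ of $A_i$. Connect the parts as follows; each connection joins two states with
the same witness.
\begin{itemize}
\item[(i)] In $A_i$, the state $\NO_j$ goes to $\NO_{ij}$, and $\YES_j$ goes to the state
$\YES_{j^*}^+$ of $D_i$.
\item[(ii)] The state $\IN_l^+$ of $D_i$ is redirected so that it goes to $\IN_i$ of $K_l$. In
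$K_l$, the state $\YES_i$ goes to the former successor of $\IN_l^+$ in $D_i$, and $\NO_i$ goes to
$\IN_l$ of $B_i$.
\item[(iii)] The state $\YES_{j^*}^-$ of $D_i$ goes to $\YES_{ij}$, and the state $\YES_{j^*}$ of
$B_i$ goes to $\NO_{ij}$. For $l\le5q$, both $\YES_l^-$ of $D_i$ and $\YES_l$ of $B_i$ go to
$\IN_l$ of $B_i$.
\end{itemize}
Conditions (P.1)--(P.3) and (S.1) hold.

We check that the program halts. A run starting in $B_i$ reaches a state $\YES_l$ of $B_i$. If
$l\le5q$, it restarts at $\IN_l$ and then reaches a state $\YES_{j^*}$. In either case it ends at
some $\NO_{ij}$. A run starting in $D_i$ follows a run of the tour, interrupted by calls to the
$K_l$. By (S.2), each call either resumes the tour at the point of interruption or leaves for some
$B_{i'}$ with $i'>i$. If the tour is completed, the run stops or enters $B_i$. Finally, a run
starting in $A_i$ or $K_l$ reaches a former terminal state of that part, and then stops or enters
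one of the parts already considered.

To check (S.2), start at an alive $\IN_{ij}$. If row $i$ has a later $1$, the run ends at some
$\NO_{ij'}$ with $j'>j$. Otherwise it enters $D_i$ at $\YES_{j^*}^+$. In the finder, the run from
every alive $\IN_l$ ends at $\YES_{j^*}$. So, unless it leaves earlier, the tour calls $K_l$ for
every $l$ with $h_{il}=1$. If all later rows vanish, every call resumes the tour, and the run ends
at $\YES_{ij}$. If a later row $i'$ is nonzero, the intersecting property gives an $l$ with
$h_{il}=h_{i'l}=1$. Then some call leaves for a finder $B_{i''}$ with $i''>i$, and the run ends at
some $\NO_{i''j''}$.

The size is at most $p\bigl(L(q)+5L(6q)\bigr)+6qL(p)+2pq$, which gives \eqref{e:rec}.

3. Choose $K$ such that $L(m)\le Km\log^{11}m$ for $2\le m<12^6$. For $m\ge12^6$ put
$p=\lceil\sqrt m\,\rceil$. Then $6p\le m^{2/3}$ and $p^2\le1.01m$. By \eqref{e:rec} and induction,
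$$L(m)\le13p\,L(6p)\le78Kp^2(2/3)^{11}\log^{11}m\le Km\log^{11}m,$$
since $78\cdot(2/3)^{11}<0.91$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cycle}]
Take a standard intersecting list $E_1,\dots,E_{6k}$ on $\Fb^k$, a finder $B$ on these forms, and
its tour $D$. Let $\YES_j$ of $B$ go to $\YES_j^+$ of $D$, and let $\YES_j^-$ of $D$ go to $\IN_j$
of $B$. The resulting program has no terminal states, and by Lemma~\ref{l:sel} it can be chosen of
size $O(k\log^{11}k)$.

Let $z\ne0$, and let $t$ be the largest index with $E_t(z)=1$. Every run reaches some $\IN_j$, and
then $\YES_t$. Each alive state has exactly one active arc. So the alive states and active arcs,
with directions ignored, form a connected graph $H_z$ with exactly one cycle, namely the run from
$\YES_t$ back to itself. By Lemma~\ref{l:tour} this cycle contains $\IN_j^+$ for every $j$ with
$E_j(z)=1$. Its vertex set is therefore determining, by~\ref{ss:int}.

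It remains to realize $H_z$ by an induced subgraph of a fixed graph. The states, labelled by their
witnesses, are vertices of $G$. Consider an arc $e$ from $u$ to $v$ with label $\mu$.

If $\lambda_v=\mu$, add an edge $uv$. It belongs to $G_z$ exactly when $e$ is active.

Otherwise $\lambda_v=\lambda_u\ne\mu$. The other arc of $u$ then has the nonzero label
$\lambda_u+\mu$, which by (P.3) is the witness of a state $t_e$. Add a new vertex $v_e$ with form
$\mu$, and join it to $u$, $v$ and $t_e$. If $\mu(z)=0$, then $e$ is inactive and $v_e$ is not in
$G_z$. If $\mu(z)=\lambda_u(z)=1$, then $e$ is active, and the neighbours of $v_e$ in $G_z$ are
$u$ and $v$. If $\mu(z)=1$ and $\lambda_u(z)=0$, then $e$ is inactive, and the only neighbour of
$v_e$ in $G_z$ is $t_e$.

Thus $G_z$ arises from $H_z$ by subdividing edges and attaching leaves, which preserves the
required properties. The graph $G$ has no loops or isolated vertices, and it has at most six edges
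per state.
\end{proof}

\section{Assignments.}\label{s:assign}

\subsection{Theorem.}\label{t:assign}
\emph{There is $c>0$ such that, for all sufficiently large $n$ and all $\vep>0$,}
$$2^{\,cn/\log^{11}n}\le Q(\CS_n,\CM(\vep))\le Q(\CS_n,\CM)\le n2^n.$$
\emph{The lower bound also holds for deciding, with probability at least $2/3$, whether a given
optimal assignment stays optimal after a given increase of one cost.}

\medskip
The upper bound is Example~\ref{ss:ex}(c). For the lower bound we turn the graph of
Theorem~\ref{t:cycle} into permutations, by the standard device that describes the faces of an
embedded graph through rotations at its vertices.

\subsection{Permutations of darts.}
Let $G$ be the graph from Theorem~\ref{t:cycle}, let $\Gamma$ be its double, and let $\Omega$ be
the set of darts of $\Gamma$. For each vertex $\rho$ choose a cyclic permutation $\sigma_\rho$ of
the darts at $\rho$. It moves each of them, since the degree is at least $2$. For each edge $e$
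let $\iota_e$ exchange its two darts. For a vertex set $U$ put
$$\sigma_U=\prod_{\rho\in U}\sigma_\rho,\qquad
\iota_U=\prod_{e\text{ inside }U}\iota_e,\qquad\pi_U=\sigma_U\iota_U,$$
where $\iota_U$ is applied first. Let $\Omega_U$ be the set of darts at vertices of $U$. It is
invariant under $\pi_U$.

\subsection{Lemma.}\label{l:face}
\emph{If $\Gamma[Z]$ is connected and has exactly one cycle, then every orbit of $\pi_Z$ in
$\Omega_Z$ contains a dart at each vertex of this cycle.}

\begin{proof}
Suppose that an orbit $O$ has no dart at a vertex $\rho$ of the cycle. Let $e$ be an edge of the
cycle at $\rho$, with darts $d$ at $\rho$ and $d'$ at the other end. Then $d\notin O$. Also
$d'\notin O$, because $\pi_Z(d')$ is at $\rho$. So $O$ is invariant under $\pi_Z\iota_e$.

This permutation is $\sigma_Z$ multiplied by the transpositions of the edges of the tree
$\Gamma[Z]-e$. When these are multiplied in one at a time, each merges two different cycles. Hence
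$\pi_Z\iota_e$ is transitive on $\Omega_Z$, and $O=\Omega_Z$, a contradiction.
\end{proof}

\subsection{Lemma.}\label{l:exch}
\emph{Let $U,V$ be vertex sets of $\Gamma$, and let $A,B\subset\Omega$ satisfy
$\pi_U(A)=\pi_V(A)=B$. If $\pi_U$ and $\pi_V$ differ on $A$, then $B$ contains an orbit of $\pi_Z$
in $\Omega_Z$, where $Z$ is $U\setminus V$ or $V\setminus U$.}

\begin{proof}
1. Take $a\in A$ with $\pi_U(a)\ne\pi_V(a)$, and let $e$ be its edge. We claim that one of these
two images is at a vertex of $U\triangle V$. If $\iota_U(a)=\iota_V(a)$, then $\sigma_U$ and
$\sigma_V$ differ on this dart, so its vertex lies in $U\triangle V$, and both images are at that
vertex. If $\iota_U(a)\ne\iota_V(a)$, then $e$ is inside exactly one of $U,V$, so one of its ends
lies in $U\triangle V$, and the two images are at the two ends of $e$. By symmetry, we may
therefore assume that $B$ meets $\Omega_Z$ for $Z=U\setminus V$.

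2. It suffices to show that $d\in B\cap\Omega_Z$ implies $\pi_Z(d)\in B$. Let $d$ be at $\rho$,
and let the other dart $d'$ of its edge be at $\rho'$. Since $\rho\notin V$, we have
$\pi_V(d)=d$. Hence $d\in A$, and so $\pi_U(d)\in B$.

If $\rho'\notin U$ or $\rho'\in Z$, then $\pi_Z(d)=\pi_U(d)$, and we are done. If
$\rho'\in U\cap V$, then $\pi_V(d')=\sigma_{\rho'}(d')=\pi_U(d)\in B$, so $d'\in A$. It follows
that $\pi_Z(d)=\sigma_\rho(d)=\pi_U(d')\in B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:assign}]
We have $|\Omega|=O(k\log^{11}k)$. So, for large $n$, we can choose $k=\Omega(n/\log^{11}n)$ with
$|\Omega|\le n$. Identify $\Omega$ with a subset of $\{1,\dots,n\}$, and extend the permutations by
fixed points. For $\xi\in\Fb^k$ let $S_\xi\in\CS_n$ be the assignment given by $\pi_{U_\xi}$.

A cell $(a,b)\in S_\xi$ with $b$ a dart at $\rho$ shows whether $\rho\in U_\xi$. Indeed, the edge
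of $a$ has a unique dart $d$ at $\rho$. We have $b=\sigma_\rho(d)\ne d$ if $\rho\in U_\xi$, and
$b=d$ otherwise. In particular, the $2^k$ assignments $S_\xi$ are distinct.

We show that they form a rigid family for the weights $w(a,b)=2^{a-1}+2^{n+b-1}$. Every assignment
has weight $W=4^n-1$, which gives (R.1). The image of a given row depends on the values of at most
two forms at $\xi$, which gives (R.3).

Two partial assignments have equal weights exactly when they have the same rows and the same
columns. So let $P\subset S_\xi$ and $P'\subset S_\eta$ be different, with common row set $A$ and
common column set $B$. Then $\xi\ne\eta$. The added fixed points occur in $P$ and $P'$ alike and
may be ignored. By Lemma~\ref{l:exch}, $B$ contains an orbit of $\pi_Z$ in $\Omega_Z$, where $Z$ is
$U_\xi\setminus U_\eta$ or $U_\eta\setminus U_\xi$. In both cases $\Gamma[Z]$ projects
isomorphically onto $G_{\xi+\eta}$. By Lemma~\ref{l:face}, $B$ has a dart at each vertex of the
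cycle of $\Gamma[Z]$. Let $Y$ be the vertex set of this cycle. The cells of $P$ determine
$U_\xi\cap Y$, and $Y$ projects onto a determining set. Hence $P$ determines $\xi$, and likewise
$P'$ determines $\eta$. This proves (R.2).

Theorem~\ref{t:rigid}(a) now gives the lower bound on $Q$. In each row the assignments $S_\xi$ use
at most four cells, so some cell $x$ lies in none of them. Any assignment $S^*$ through $x$
satisfies the hypothesis of Theorem~\ref{t:rigid}(b), which gives the last assertion.
\end{proof}

\subsection{Remarks.}
(a) Theorems~\ref{t:upper} and~\ref{t:assign} use the same model. An arbitrarily small uniform
perturbation of $+$ can thus make the number of evaluations for assignments nearly exponential in
$n$, although every continuous generalized addition, however far from $+$, admits a polynomial
bound for every problem.

(b) The factor $\log^{11}n$ comes only from the recursion \eqref{e:rec}, and we have not optimized
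the exponent. We do not know whether $Q(\CS_n,\CM)=2^{\Omega(n)}$. This would follow from a version
of Theorem~\ref{t:cycle} with $O(k)$ edges.

\end{document}
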